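# A Sequential Quadratic Programming Method for Convex Programs That Is Nearly Optimal for All $\ell_p$ Penalties at Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical global theory of sequential quadratic programming treats the Hessian of the Lagrangian like any other positive definite matrix. We determine what this Hessian is worth on convex programs with Lipschitz second derivatives. Given bounds on the Lipschitz constants, the distance to a solution, and the optimal value, we construct a method that bounds the violation of each constraint by its own largest observed curvature. After $N$ evaluations, a single run has error of order $N^{-(3-1/p)}$, up to logarithms, in every $\ell_p$ penalty function. A corresponding bound holds for every monotone norm. When the numbers of variables and constraints may grow polynomially with $N$, no deterministic method using one Hessian of the Lagrangian per evaluation has a better exponent, for any $p$. For Han's $\ell_1$ penalty function, these Hessians therefore cannot improve the worst-case rate $N^{-2}$ of first-order methods.

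**Key Words.** Convex programming, sequential quadratic programming, exact penalty functions, global rate of convergence, lower bounds.

## 1. Introduction

This paper concerns the problem

$$\min f(x),\qquad \text{s.t. } g(x)\le 0, \tag{1}$$

where $f:R^n\to R$ and the components of $g:R^n\to R^m$ are smooth and convex. Sequential quadratic programming linearizes the constraints. It represents all their curvature by one matrix, ideally the Hessian of the Lagrangian $L(x,u)=f(x)+u^Tg(x)$. Han (Ref. 1) made this iteration globally convergent by a line search on

$$\theta(x)=f(x)+r\|g(x)_+\|, \tag{2}$$

with the $\ell_1$ norm. Pshenichnyi (Ref. 2) had used the $\ell_\infty$ norm and the identity matrix. Han's theorem admits any bounded, uniformly positive definite matrices. It leaves open whether the Hessian of the Lagrangian helps far from a solution, where the multipliers are unknown.

We call the computation of the function values, the gradients, and one matrix $u_0\nabla^2f(x)+\sum_iu_i\nabla^2g_i(x)$ an *evaluation*. The method chooses the point $x$ and the nonnegative weights.

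With $N$ evaluations, accelerated first-order methods with linearized constraints have error of order $N^{-2}$ (Ref. 3, Section 2.3, and Ref. 4). The second-order methods of Refs. 4–5 build a separate quadratic model of every constraint, which takes $m+1$ evaluations per iteration; Ref. 4 reaches order $k^{-3}$ in $k$ iterations. Without constraints, the optimal second-order rate is $N^{-7/2}$ (Refs. 6–7). Treating a wrong multiplier as an error in the Hessian leaves a term of order $N^{-2}$ (Ref. 8). We know of no published result that determines the rate for (2) in terms of evaluations when $m$ is large.

Our main estimate involves no penalty norm. Let $R$ bound the initial distance to a solution, and let $\gamma_i$ be a Lipschitz constant of $\nabla^2g_i$. After $K$ evaluations, up to logarithmic factors, our method has a point with

$$g_i(x)\le C\log(2mK)\left[\frac{R^2}{K^3}\max_{j\le 64K}c_i^j+\frac{\gamma_iR^3}{K^{7/2}}\right]\quad\text{for every } i, \tag{3}$$

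and a similar bound for the objective. Here $c_i^j$ is the curvature of $g_i$ observed along the $j$th step. The method needs no penalty parameter, no bound on the Hessians, and no constraint qualification.

Call a norm *monotone* if it is nondecreasing in the absolute value of each component. For such a norm, put

$$D(k)=\max\{\|\max(c^1,\dots,c^k)\| : c^j\ge0,\ \|c^j\|\le1\}. \tag{4}$$

By (3), the same point has error of order $D(N)/N^3$, up to logarithms, in all monotone norms simultaneously. For the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms, the rates are $N^{-2}$, $N^{-5/2}$, and $N^{-3}$. For deterministic methods and sufficiently many variables and constraints, we prove a matching lower bound for every $\ell_p$ norm. We also prove it for every monotone norm applied to maxima of large groups of constraints.

Several ingredients are borrowed. The outer iteration is the accelerated proximal point method (Ref. 9). Steps of length $R/K^{3/2}$ and the use of slowly changing exponential weights come from Refs. 10–11. Counting inner steps in total follows Ref. 12. Our merit function is a piecewise linear exponential penalty (Ref. 13), and scaling by running maxima is familiar in online learning (Ref. 14). The lower bound uses the resisting oracle and quadratic chain of Refs. 15 and 3. The new device is a test on each quadratic program: either its multiplier raises a dual function by a fixed amount, or a change of scales absorbs the linearization error of its step.

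Section 2 describes the method, and Section 3 proves (3). Section 4 contains the lower bound, and Section 5 has some comments.

We write $|\cdot|$ for the Euclidean norm and its operator norm, $|p|_W^2=p^TWp$, and $\|\cdot\|_*$ for the dual of $\|\cdot\|$. The columns of $\nabla g$ are the gradients. Maxima, quotients, and the product $a\circ u$ of vectors are componentwise. All constants in $O(\cdot)$ are absolute.

## 2. Algorithm

We first treat a system $g(x)\le0$; the objective returns in Theorem 3.2. Given a starting point $\hat x$, we assume the following.

**(A1)** Each $g_i$ is convex, and $\nabla^2g_i$ is Lipschitz on $R^n$ with a known constant $\gamma_i>0$.

**(A2)** The system has a solution $x^*$ with $|x^*-\hat x|\le R$, where $R>0$ is known.

For a quadratic function, $\gamma_i$ may be arbitrarily small. We adjoin $|x-\hat x|^2-R^2\le0$ as the last constraint, count it in $m$, and set $\gamma_m=1/R$. The linearization error of a step $p$ is

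$$q(x,p)=g(x+p)-g(x)-\nabla g(x)^Tp\ \ge 0 .$$

We call $q(x,p)/|p|^2$ its *curvature sample*, taken to be zero if $p=0$.

Fix a power of two $K$, and put

$$J=\lceil\log_2(mK)\rceil,\qquad \omega=2^{-J},\qquad E=32(J+8).$$

Define

$$\psi(t)=\omega\sum_{j=0}^J2^j(t-j-1)_+,\qquad S(\zeta)=\min_{t\ge0}\Big\{t+\sum_{i=1}^m\psi(\zeta_i-t)\Big\}.$$

For a vector of scales $a>0$, let $\Psi_a(z)=S(z/a)$, and let $h_a$ be its convex conjugate.

The method consists of stages. A stage has an integer parameter $M\le K$ and uses

$$\delta=1/M,\qquad\lambda=M^2/R^2,\qquad\rho=R/M^{3/2},$$

so that $\lambda\rho^2=\delta$. For the current scales $a$ and center $y$, write

$$\Lambda(x,u)=u^Tg(x)-h_a(u)+\tfrac12\lambda|x-y|^2 .$$

**Stage.** The data are a point $x^0$ and scales $a^0\ge\gamma R^3M^{-7/2}$. Set $\xi^0=x^0$, $u=0$, $s=0$. For $k=0,\dots,32M-1$, carry out the following steps with $a=a^k$.

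*Step 1.* Set $y=y^k=(1-\delta)x^k+\delta\xi^k$ and $x=y-s/\lambda$.

*Step 2.* Update $x$ by cubically regularized Newton steps for $\Lambda(\cdot,u)$, with parameter $\lambda/\rho$, until $|\nabla_x\Lambda(x,u)|\le\lambda\rho/100$.

*Step 3.* With $W=\sum_iu_i\nabla^2g_i(x)+\lambda I$, find the solution $p$ of

$$\min_p\ \Psi_a\big(g(x)+\nabla g(x)^Tp\big)+\lambda(x-y)^Tp+\tfrac12p^TWp, \tag{5}$$

together with a multiplier $v$, so that

$$v\in\partial\Psi_a\big(g(x)+\nabla g(x)^Tp\big),\qquad\nabla_x\Lambda(x,v)=-Wp. \tag{6}$$

Let $\Gamma=\Lambda(x,v)-\Lambda(x,u)$. If $\Gamma>\delta/2$, replace $u$ by $u+\delta(v-u)/(16\Gamma)$ and return to Step 2.

*Step 4.* Set

$$x^{k+1}=x+p,\qquad a^{k+1}=\max\{a,q(x,p)\},$$

$$s^k=\nabla g(x)u,\qquad\xi^{k+1}=\xi^k-s^k/(\lambda\delta).$$

With $\kappa_k=u^T(a^{k+1}-a)$, replace $u$ by $u/(1+\kappa_k)$ and $s$ by $s^k/(1+\kappa_k)$.

The stage returns $a^{32M}$ and a point $x^k$, $k<32M$, for which $\Psi_{a^k}(g(x^k))$ is least.

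**Algorithm.** Let $\hat p$ be the shortest solution of $g(\hat x)+\nabla g(\hat x)^Tp\le0$. Set $x=\hat x+\hat p$ and $a=q(\hat x,\hat p)/E$. Let $M_0$ be the least power of two with $M_0^3\ge E$. For $M=M_0,2M_0,\dots$, as long as $M\le K$, run a stage from $x$ with scales $\max\{a,\gamma R^3M^{-7/2}\}$. After each stage, let $x$ be the returned point and $a$ be one sixteenth of the returned scales. The output is the last $x$. □

**Remark 2.1.** Problem (5) is a convex quadratic program in $p$, $t$, and $m$ slack variables, with $O(mJ)$ linear inequalities. It is always solvable.

**Remark 2.2.** Multiplying $g_i$ and $\gamma_i$ by a positive number changes only $a_i$ and the $i$th multipliers. The points generated do not depend on the scaling of the constraints.

## 3. Global Rate of Convergence

We begin with the properties of the merit function.

**Lemma 3.1.** Let $a>0$, $q\ge0$, $a^+=\max\{a,q\}$, and $U_a=\{u\ge0:a^Tu\le1\}$.

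(i) $\Psi_a$ is convex, nondecreasing, and nonnegative, and $\Psi_{a^+}\le\Psi_a$. Moreover,

$$\max_i(z_i/a_i)_+-J-1\le\Psi_a(z)\le\max_i(z_i/a_i)_+ . \tag{7}$$

The domain of $h_a$ is $U_a$, where $0\le h_a\le J+1$, and $h_a(0)=0$.

(ii) If $u\in U_a$ and $B=\Psi_a(z)-u^Tz+h_a(u)$, then

$$\Psi_{a^+}(z+q)\le\Psi_a(z)+4(B+u^Tq)+3m\omega .$$

(iii) If $u\in U_a$ and $\kappa=u^T(a^+-a)$, then $u/(1+\kappa)\in U_{a^+}$ and

$$h_{a^+}\big(u/(1+\kappa)\big)\le[h_a(u)+\kappa(J+1)]/(1+\kappa).$$

**Proof.** Convexity, monotonicity, and nonnegativity follow from the definition. The bound $\psi(t)\ge(t-J-1)_+$ gives the left side of (7). The choice $t=\max_i(\zeta_i)_+$ gives the right side. Taking conjugates yields the assertions about $h_a$. Since $\psi$ vanishes on $(-\infty,1]$, the value $S(\zeta)$ depends only on the numbers $\max\{\zeta_i,1\}$. Hence $\Psi_{a^+}\le\Psi_a$.

For (ii), note that the left derivative of $\psi$ satisfies

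$$\psi'(t+1)\le2\psi'(t)+\omega .$$

Let $t$ attain the minimum in $S(\zeta)$, and put $\pi_i=\psi'(\zeta_i-t)$. For $w\in[0,1]^m$, using the same $t$ at $\zeta\pm w$ gives

$$S(\zeta+w)-S(\zeta)\le2\pi^Tw+m\omega,\qquad S(\zeta)-S(\zeta-w)\ge\tfrac12(\pi^Tw-m\omega).$$

With $\bar q=\min\{q,a\}$, it follows that

$$\Psi_a(z+\bar q)-\Psi_a(z)\le4[\Psi_a(z)-\Psi_a(z-\bar q)]+3m\omega .$$

By Fenchel's inequality at $z-\bar q$, the bracket is at most $B+u^Tq$.

It remains to see that $\Psi_{a^+}(z+q)\le\Psi_a(z+\bar q)$. If $q_i\le a_i$, the $i$th arguments of $S$ agree. Otherwise they are $1+z_i/q_i$ and $1+z_i/a_i$, and the first is at most the larger of the second and 1.

For (iii), assume $\kappa>0$; the case $\kappa=0$ is immediate. We have $h_a(u)=S^*(a\circ u)$. The vector $a^+\circ u/(1+\kappa)$ is the convex combination of $a\circ u$ and the probability vector $(a^+-a)\circ u/\kappa$, with weights $1/(1+\kappa)$ and $\kappa/(1+\kappa)$. Now use the convexity of $S^*$ and the bound $J+1$. □

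Thus $u\in U_a$ throughout a stage. Because $a\ge\gamma\rho/\lambda$, the Hessian of $\Lambda(\cdot,u)$ is Lipschitz with constant $u^T\gamma\le\lambda/\rho$. Let $x(u)$ and $d(u)$ be the minimizer and the minimum of this $\lambda$-strongly convex function.

**Lemma 3.2.** Started at $x$, Step 2 takes $O(1+|x-x(u)|/\rho)$ evaluations.

**Proof.** A step $x\mapsto x^+$ minimizes the quadratic Taylor polynomial plus $(\lambda/6\rho)|x^+-x|^3$. By Ref. 16, Lemmas 3–4,

$$\Lambda(x^+,u)\le\min_w\{\Lambda(w,u)+(\lambda/3\rho)|w-x|^3\},\qquad|\nabla_x\Lambda(x^+,u)|\le(\lambda/\rho)|x^+-x|^2 .$$

Let $t=[\Lambda(x,u)-d(u)]/\delta$ at the current point. The first step makes $t\le|x-x(u)|^3/(3\rho^3)$, with $x$ the starting point.

At every point, $|x-x(u)|\le\rho\sqrt{2t}$. Taking $w=x+\tau(x(u)-x)$ with $\tau=\frac12\min\{1,t^{-1/4}\}$ gives

$$t^+\le(1-\tau)t+\tau^3t^{3/2}\le(1-\tfrac34\tau)t .$$

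While $t\ge1$, each step lowers $t^{1/4}$ by at least $3/32$. Afterwards, each step multiplies $t$ by at most $5/8$. Finally, $|x^+-x|\le2\rho\sqrt{2t}$, so $|\nabla_x\Lambda(x^+,u)|\le8t\lambda\rho$. The result follows. □

The next lemma shows that both outcomes of Step 3 are useful, however large the curvature of the constraints may be.

**Lemma 3.3.** (i) If $\Gamma>\delta/2$, the new multiplier $u^+$ satisfies

$$d(u^+)\ge d(u)+(\delta/40)\big(1+|x(u^+)-x|/\rho\big).$$

(ii) If $\Gamma\le\delta/2$, put $q=q(x,p)$ and $a^+=\max\{a,q\}$. Then $|p|\le\rho$, $u^Tq\le\delta$, and

$$\Psi_{a^+}(g(x+p))+\tfrac12\lambda|x+p-y|^2\le\Lambda(x,u)+5.6\,\delta .$$

**Proof.** Let $e=\nabla_x\Lambda(x,u)$, and let

$$\Phi(w)=\Lambda(x+w,u)-\Lambda(x,u)-e^Tw .$$

For a vector $w$, put $t=|w|_W/\sqrt\delta$. Then $|w|\le\rho t$ and $|e^Tw|\le\delta t/100$. For $t\le1$, Taylor's formula gives

$$\tfrac13\delta t^2\le\Phi(w)\le\tfrac23\delta t^2 . \tag{8}$$

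By convexity, $\Phi(w)\ge\frac13\delta\min\{t^2,t\}$ for all $w$.

Put $z=g(x)+\nabla g(x)^Tp$ and $\nu=|p|_W$, and let $B\ge0$ be as in Lemma 3.1. By (6), $\Psi_a(z)=v^Tz-h_a(v)$ and $\nabla g(x)(v-u)=-Wp-e$. Therefore

$$B+\nu^2=\Gamma-e^Tp\le\Gamma+\nu\sqrt\delta/100 . \tag{9}$$

In case (i), (9) gives $\nu\le1.01\sqrt\Gamma$. The number $\tau=\delta/(16\Gamma)$ thus satisfies $\tau<1/8$ and $\tau\nu\le0.09\sqrt\delta$. Since $\Lambda$ is concave in $u$ and convex in $x$,

$$\begin{aligned}\Lambda(x+w,u^+)&\ge(1-\tau)[\Lambda(x,u)+e^Tw+\Phi(w)]+\tau[\Lambda(x,v)-p^TWw]\\&\ge\Lambda(x,u)+\delta\big[\tfrac1{16}+\tfrac7{24}\min\{t^2,t\}-\tfrac1{10}t\big]\\&\ge d(u)+\delta(1+t)/40 .\end{aligned}$$

Take $w=x(u^+)-x$.

In case (ii), (9) gives $\nu\le\sqrt\delta$ and $B+\nu^2\le0.51\delta$. Hence $|p|\le\rho$, and (8) gives

$$u^Tq+\tfrac12\lambda|p|^2=\Phi(p)\le\tfrac23\nu^2\le\delta .$$

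By the definition of $B$,

$$\Psi_a(z)+\tfrac12\lambda|x+p-y|^2=\Lambda(x,u)+B+e^Tp+\tfrac12\lambda|p|^2 .$$

Apply Lemma 3.1(ii), using $g(x+p)=z+q$ and $m\omega\le\delta$. The left side of the asserted inequality exceeds $\Lambda(x,u)$ by at most

$$5B+4\Phi(p)+e^Tp+3\delta\le5(B+\nu^2)+3.01\delta\le5.6\,\delta.\qquad\square$$

**Lemma 3.4.** Suppose that a stage starts with $g(x^0)\le Ea^0$ and $|x^0-x^*|^2\le6R^2$. Then it uses $O(EM)$ evaluations and quadratic programs. The point $x$ that it returns satisfies $g(x)\le(E/16)a^{32M}$.

**Proof.** For each $k$, the function $d$ is bounded above by $\Psi_a(g(y))$. By Lemma 3.3(i), Step 4 is therefore reached. Put

$$\phi_k=\Psi_{a^k}(g(x^k)),\qquad Z_k=\tfrac12\lambda\delta^2|x^*-\xi^k|^2 .$$

For an affine function $\ell$ with gradient $s$, let $V(\ell,y)=\ell(y)-|s|^2/(2\lambda)$. Then, for all $w$,

$$\ell(w)+\tfrac12\lambda|w-y|^2=V(\ell,y)+\tfrac12\lambda|w-y+s/\lambda|^2 . \tag{10}$$

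With $x,u$ as on entry to Step 4, define

$$\ell_k(w)=u^Tg(x)-h_{a^k}(u)+(s^k)^T(w-x),\qquad V_k=V(\ell_k,y^k).$$

We have $\ell_k\le u^Tg-h_{a^k}(u)\le\Psi_{a^k}(g)$. In particular, $\ell_k(x^k)\le\phi_k$ and $\ell_k(x^*)\le0$. Taking $w=x$ in (10) shows that $0\le\Lambda(x,u)-V_k\le\delta/20000$. Thus, by Lemma 3.3(ii),

$$\phi_{k+1}+\tfrac12\lambda|x^{k+1}-y^k|^2\le V_k+6\delta . \tag{11}$$

Taking $w=(1-\delta)x^k+\delta x^*$ in (10) gives

$$V_k+Z_{k+1}\le(1-\delta)\phi_k+Z_k . \tag{12}$$

Add (11) and (12), and sum. Since $\phi_0\le E$ and $Z_0\le3$, we obtain, for $k\le32M$,

$$\phi_k+Z_k+\sum_{j<k}\big(\delta\phi_j+\tfrac12\lambda|x^{j+1}-y^j|^2\big)\le E+195\le2E . \tag{13}$$

Some $\phi_k$ with $k<32M$ is therefore at most $(E+195)/32\le E/16-J-1$. By (7), the returned point satisfies the asserted bound.

We now count the evaluations. Define

$$\ell'_0=0,\qquad\ell'_{k+1}=[\ell_k-\kappa_k(J+1)]/(1+\kappa_k),\qquad V'_k=V(\ell'_k,y^k).$$

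Let $u,s$ be as on entry to Step 1 of iteration $k$. Then $\ell_k'$ has gradient $s$, and Lemma 3.1(iii) gives $\ell'_k\le u^Tg-h_{a^k}(u)$. Taking $w=x(u)$ in (10), we get

$$d(u)\ge V'_k+\tfrac12\lambda|x(u)-(y^k-s/\lambda)|^2 .$$

By Lemma 3.2, the first pass through Steps 2–3 costs $O(1+[d(u)-V'_k]/\delta)$. By Lemmas 3.2 and 3.3(i), each later pass costs $O(1/\delta)$ times the preceding increase of $d(u)$. The final value of $d(u)$ is at most $V_k+\delta$. Iteration $k$ thus costs $O(2+[V_k-V'_k]/\delta)$, and it suffices to prove

$$\sum_k(V_k-V'_k)=O(E). \tag{14}$$

The argument for (12) applies also to $\ell'_k$, so both $V_k$ and $V'_k$ are at most $2E$. Since $\kappa_k\le\delta$,

$$V(\ell_k,y^{k+1})\le(1+\kappa_k)V'_{k+1}+\kappa_k(J+1)\le V'_{k+1}+3E\delta .$$

Furthermore, $y^k-y^{k+1}=(1-\delta)(x^k-x^{k+1})+s^k/\lambda$. Hence

$$V_k-V(\ell_k,y^{k+1})=(1-\delta)[\ell_k(x^k)-\ell_k(x^{k+1})]+|s^k|^2/\lambda .$$

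By (10) and (11), $\ell_k(x^{k+1})\ge\phi_{k+1}-6\delta$. The test in Step 2 and the bound $|p|\le\rho$ give $|s^k|\le\lambda(|x^{k+1}-y^k|+2\rho)$. Together, these estimates yield

$$V_k-V'_{k+1}\le(1-\delta)(\phi_k-\phi_{k+1})+2\lambda|x^{k+1}-y^k|^2+(3E+14)\delta .$$

By (13), the right sides have sum $O(E)$. Since $V'_0=0$ and $V_{32M-1}\le2E$, (14) follows. □

**Theorem 3.1.** Under (A1) and (A2), the algorithm uses $O(EK)$ evaluations and quadratic programs. Its output satisfies

$$g_i(x)\le b_i:=E\left[\frac{R^2}{K^3}\max_jc_i^j+\frac{\gamma_iR^3}{K^{7/2}}\right],\qquad i=1,\dots,m. \tag{15}$$

Here the $c^j$ are the curvature samples of $\hat p$ and of the steps accepted in Step 4. There are at most $64K$ of them.

**Proof.** By convexity, $x^*-\hat x$ solves the first linearized system. Thus $|\hat p|\le R$, and initially $g(x)\le q(\hat x,\hat p)=Ea$. If $K<M_0$, then $K^3<E$ and (15) follows at once.

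Otherwise, we claim that before the stage with parameter $M$,

$$g(x)\le Ea,\qquad a_m\le R^2/E,\qquad a\le\max\Big\{8R^2M^{-3}\max_jc^j,\ \gamma R^3M^{-7/2}\Big\}. \tag{16}$$

This holds for $M=M_0$, because $M_0^3<8E$.

Suppose that (16) holds for $M$. Its first two inequalities give $|x-\hat x|^2\le2R^2$, and hence $|x-x^*|^2\le6R^2$. Lemma 3.4 applies and restores the first inequality. Every accepted step has $|p|^2\le R^2/M^3\le R^2/E$, and $\gamma_mR^3M^{-7/2}\le R^2/E$. The other two inequalities therefore persist during the stage. After division by 16, the third holds with $2M$ in place of $M$.

At termination, (16) holds with $M=2K$, which gives (15). The counts follow by summing over the stages. □

**Theorem 3.2.** Let $g_0=f$ and $g_1,\dots,g_m$ satisfy (A1). Suppose that (1) has a solution within a known distance $R$ of $\hat x$, and that its value $f^*$ lies in a known interval of length $\Delta$. Let $K$ be a power of two and $\epsilon>0$. Then

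$$O\big(K\log(2mK)\log(2+\Delta/\epsilon)\big)$$

evaluations and quadratic programs produce a point $x$ with

$$f(x)-f^*\le\epsilon+b_0,\qquad g_i(x)\le b_i,\quad i=1,\dots,m .$$

The $b_i$ are given by (15), with $E=O(\log 2mK)$ and at most $64K$ curvature samples of $(f,g)$.

**Proof.** For a level $t$, apply the algorithm to the system $f-t\le0$, $g\le0$. Call the run successful if $\hat p$ exists, the run ends within the count of Theorem 3.1, and its output satisfies (15). These conditions can be checked, and a run is stopped when it exceeds the count.

Every level $t\ge f^*$ is successful. Run the upper end of the interval, and then bisect. Move the upper end after a success and the lower end after a failure. The lower end never exceeds $f^*$. When the length is at most $\epsilon$, return the output belonging to the upper end. □

Now take any monotone norm on $R^m$ and any $r>0$. Suppose that

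$$|\nabla^2_{xx}L(x,u)|\le\beta\quad\text{for all } x \text{ and all } u\ge0 \text{ with }\|u\|_*\le r, \tag{17}$$

$$\gamma_0+r\|(\gamma_1,\dots,\gamma_m)\|\le\bar\gamma . \tag{18}$$

**Corollary 3.1.** For every monotone norm and all $r,\beta,\bar\gamma$ satisfying (17)–(18), the point of Theorem 3.2 satisfies

$$(f(x)-f^*)_++r\|g(x)_+\|\le\epsilon+E\left[\frac{33\,\beta R^2D(K)}{K^3}+\frac{\bar\gamma R^3}{K^{7/2}}\right].$$

In particular, the right side bounds $\theta(x)-f^*$.

**Proof.** Write a sample as $(c_0,c)$. For $u$ as in (17), Taylor's formula gives $c_0+u^Tc\le\beta/2$. Hence $c_0+r\|c\|\le\beta/2$. Apply (4), noting that $D(64K)\le64D(K)$ and $D(K)\ge1$. □

For the $\ell_p$ norm, $D(k)=\min\{k,m\}^{1/p}$.

**Remark 3.1.** If (1) has a Lagrange multiplier $u^*$ with $\|u^*\|_*\le r$, then $\min\theta=f^*$. Given $\beta$, one evaluation then supplies the interval. Let $\tilde p$ and $t$ be the minimizer and the minimum of

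$$f(\hat x)+\nabla f(\hat x)^Tp+r\|(g(\hat x)+\nabla g(\hat x)^Tp)_+\|+\tfrac12\beta|p|^2 .$$

By (17) and convexity, $f^*\le\theta(\hat x+\tilde p)\le t\le f^*+\frac12\beta R^2$.

**Remark 3.2.** For every Lagrange multiplier $u^*$, Theorem 3.2 gives

$$0\le L(x,u^*)-f^*\le\epsilon+b_0+\sum_iu_i^*b_i .$$

The curvatures of the constraints that are inactive at the solution do not appear in this bound, although the method does not know which constraints these are.

## 4. Optimality of the Rate

Fix a monotone norm and positive numbers $r,\beta,\bar\gamma,R$. Let $\mathcal P$ be the class of convex programs (1), in any number of variables, that satisfy (17)–(18) and have a Kuhn–Tucker pair with

$$|x^*-\hat x|\le R,\qquad\|u^*\|_*\le r .$$

For the $\ell_1$ norm, this is the $\infty$-norm bound on multipliers used in Ref. 1. A deterministic method chooses each evaluation, and its output, as an arbitrary function of the earlier answers.

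Let $N$ be the number of evaluations, and put $k=N+1$. Arrange the constraints in $m'$ rows of length $128k^4$. Suppose that the norm is invariant under permutations within each row. For $a\in R^{m'}$, let $a^\sharp$ have the entry $a_i$ in the first $k$ places of row $i$, and zeros elsewhere. Let $D'$ be the function (4) for the norm $a\mapsto\|a^\sharp\|$.

**Theorem 4.1.** For every deterministic method making $N$ evaluations, there is a program in $\mathcal P$ on which its output satisfies

$$\theta(x)-f^*\ge\frac{\beta R^2D'(k)}{1152\,k^3}.$$

The program has a linear objective, convex quadratic constraints, a strictly feasible starting point, and $2k(k+1)$ variables.

**Proof.** By translation and scaling, we may take $\hat x=0$, $r=1$, $\beta=48$, and $R^2=8k^3$.

We use the following consequence of convexity and monotonicity. If $z,z'\ge0$, and each row of $z$ is bounded by a convex combination of permutations of the same row of $z'$, then

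$$\|z\|\le\|z'\|,\qquad\|z\|_*\le\|z'\|_* . \tag{19}$$

*Weights.* The maximum defining $D'(k)$ is attained by vectors $a^1,\dots,a^k\ge0$ with disjoint supports, because each coordinate may be assigned to one vector that is largest there. Choose $\bar u\ge0$ with

$$\|\bar u\|_*\le1,\qquad\bar u^T\sum_\nu(a^\nu)^\sharp=D'(k).$$

By truncation and averaging, we may assume that row $i$ of $\bar u$ has a common value $\bar u_i$ in its first $k$ places, and zeros elsewhere. Put

$$\eta_\nu=\bar u^T(a^\nu)^\sharp,\qquad\eta=D'(k)/(3k).$$

Since $\sum_\nu\lfloor\eta_\nu/\eta\rfloor\ge2k$, we can choose indices $\nu(1),\dots,\nu(2k)$ among which each $\nu$ occurs at most $\eta_\nu/\eta$ times. Let $\alpha_{ij}=a_i^{\nu(j)}$. Divide each row into $2k$ blocks of length $64k^3$. The index $(i,j,l)$ denotes place $l$ of block $j$ in row $i$.

*The programs.* Write $R^n$ as an orthogonal sum of subspaces $X_1,\dots,X_{2k}$ of dimension $k+1$. Unit vectors $v_j\in X_j$ will be chosen later. Put $X_{2k+1}=\{0\}$ and $v_{2k+1}=0$. Let $P_j$ and $Q_j$ be the orthogonal projectors onto $X_j+X_{j+1}$ and $\operatorname{span}\{v_j,v_{j+1}\}$. Set

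$$w_j=v_j-v_{j+1},\qquad\mu=1/(32k^2).$$

For $\sigma\in[0,1]$, define

$$A_j(\sigma)=2\mu P_j+\frac{\sigma-\mu}{1-\mu}\,(w_jw_j^T-2\mu Q_j). \tag{20}$$

Equivalently,

$$A_j(\sigma)=2\mu(P_j-Q_j)+\sigma w_jw_j^T+\frac{(1-\sigma)\mu}{1-\mu}\,(2Q_j-w_jw_j^T). \tag{21}$$

The three terms in (21) are positive semidefinite, and $A_j(\sigma)\preceq(2\sigma+4\mu)P_j$.

For each block $(i,j)$, we shall choose numbers $\sigma_{ijl}\in[0,1]$ with sum $2k$, at least $k$ of which equal 1. The program is

$$f(x)=-2\eta\,v_1^Tx,\qquad g_{ijl}(x)=\alpha_{ij}\,[x^TA_j(\sigma_{ijl})x-1],$$

except that $g_{ijl}=-1$ when $\alpha_{ij}=0$.

*Membership in $\mathcal P$.* On each block, both $(\sigma_{ijl}/2)_l$ and the constant vector $\mu/2$ have entries in $[0,1]$ with sum $k$. Each is therefore a convex combination of indicators of $k$-element sets. By (19), for fixed $j$, the vector with entries $\alpha_{ij}(2\sigma_{ijl}+4\mu)$ on the $j$th blocks has norm at most 12. Since $\sum_jP_j\preceq2I$, the vector with entries $p^T\nabla^2g_{ijl}\,p$ has norm at most $48|p|^2$. This proves (17). The Hessians are constant, so any positive $\gamma_i$ satisfying (18) are valid.

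Let $x^*=\sum_j(2k+1-j)v_j$. Then

$$|x^*|^2\le8k^3,\qquad w_j^Tx^*=1,\qquad P_jx^*=Q_jx^*,\qquad|Q_jx^*|^2\le8k^2 .$$

By (21), $x^{*T}A_j(\sigma)x^*\le\sigma+32\mu k^2(1-\sigma)=1$. Thus $x^*$ is feasible.

In each block with $\alpha_{ij}>0$, select $k$ places where $\sigma_{ijl}=1$. Give $u^*$ the value $\bar u_i\eta/\eta_{\nu(j)}$ at these places, and zero elsewhere. Row $i$ belongs to the support of at most one $a^\nu$, so its factors $\eta/\eta_{\nu(j)}$ have sum at most 1. By (19), $\|u^*\|_*\le1$.

For each $j$, we have $\sum_{i,l}u^*_{ijl}\alpha_{ij}=\eta$. Also, $A_j(1)\succeq w_jw_j^T$ and $v_1=\sum_jw_j$. Hence, for every $x$,

$$\theta(x)\ge L(x,u^*)\ge f(x^*)+\eta\sum_{j=1}^{2k}(w_j^Tx-1)^2 . \tag{22}$$

It follows that $(x^*,u^*)$ is a Kuhn–Tucker pair.

*Choice of the hidden data.* Let $(x^t,u^t)$, $t=1,\dots,N$, be the requested points and constraint weights, and let $x^k$ be the output. For $j\le k$, fix $v_j$ and the $\sigma_{ijl}$ when request $j-1$ has been made, before answering it. For $j=1$, this means at the start. For $j>k$, fix them after the output.

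Choose $v_j$ orthogonal to all points named so far, which is possible since $\dim X_j>k$. For each $i$, choose $(\sigma_{ijl})_l$ as a vertex of the polytope

$$\Big\{\sigma\in[0,1]^{64k^3}:\ \sum_l(\sigma_l-\mu)=0,\ \ \sum_lu^t_{ijl}(\sigma_l-\mu)=0\ \text{ for all requests } t<j\Big\}.$$

This polytope contains the constant vector $\mu$ and has at most $k$ defining equations. A vertex therefore has at most $k$ fractional entries. Its entries have sum $2k$, so at least $k$ of them equal 1.

Consider request $t$ and an index $j>t$. The last term of (20) annihilates $x^t$. It also cancels in the sum of the Hessians with weights $u^t$. The answer to request $t$ thus depends only on $v_1,\dots,v_{t+1}$ and the $\sigma_{ijl}$ with $j\le t$, all of which are already fixed. Consequently, every answer is correct for the final program.

The output satisfies $w_j^Tx^k=0$ for $j>k$. By (22), its error is at least $k\eta=D'(k)/3$. Since $\beta R^2=384k^3$, this is the asserted bound. □

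**Remark 4.1.** Take any monotone norm on $R^{m'}$, and apply it to the largest absolute entries of the rows. For the resulting norm, $D$ and $D'$ both equal the function (4) of the given norm. Hence the factor $D$ in Corollary 3.1 is sharp, up to logarithms, for every norm of this form.

**Corollary 4.1.** Let the norm be $\ell_p$, $1\le p\le\infty$. Suppose that $N\ge1$, $m\ge128(N+1)^5$, and $\bar\gamma R\le\beta N^{3/2}$. Among deterministic methods with $N$ evaluations, the least worst-case value of $\theta(x)-f^*$ on $\mathcal P$ is

$$\frac{\beta R^2}{N^{3-1/p}}+\frac{\bar\gamma R^3}{N^{7/2}},$$

up to absolute constants and a fixed power of $\log(mN)$.

**Proof.** For the upper bound, use Remark 3.1 and Corollary 3.1 with $\epsilon=\beta R^2/K^3$ and the largest $K$ that $N$ evaluations permit. If no $K$ is permitted, then $N=O(\log m)$, and the point $\hat x+\tilde p$ suffices.

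For the first term of the lower bound, apply Theorem 4.1 with $k$ rows, so that $D'(k)=k^{1/p}$. Set any remaining constraint functions equal to $-1$.

For the second term, we use Ref. 7, Theorem 2. It concerns unconstrained convex functions with $\mu_1$-Lipschitz gradient, $\mu_2$-Lipschitz Hessian, and a minimizer within distance $R$. On this class, every deterministic second-order method needs at least a constant times

$$\min\{(\mu_1R^2/\epsilon)^{1/2},\ (\mu_2R^3/\epsilon)^{2/7}\}$$

iterations to guarantee error $\epsilon$. Take $\mu_1=\beta$, $\mu_2=\bar\gamma/2$, and $g_i=-1$. The assumption on $\bar\gamma R$ then gives the second term. □

## 5. Conclusions

We close with three comments.

(i) On convex programs with many constraints, the global value of the Hessian of the Lagrangian depends on the norm in which curvature and infeasibility are measured. It improves the first-order rate by the factor $N^{1-1/p}$, up to logarithms, in the $\ell_p$ norm. For Han's penalty function, the exponent does not improve. The norm need not be chosen in advance, since (15) covers all monotone norms and all scalings of the constraints in one run.

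(ii) We count evaluations and exactly solved subproblems, not arithmetic operations. We have not optimized the constants or logarithms, and we have not tested the method numerically. It would be useful to estimate $R$ and the $\gamma_i$ during the run.

(iii) The lower bound is proved only for deterministic methods, and the upper bound relies on convexity. We leave open whether an estimate like (15) holds for approximate Kuhn–Tucker points of nonconvex programs.
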